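# A MINIMAX THEOREM FOR MARGINALLY SEMICONTINUOUS FUNCTIONS OF THE FIRST BAIRE CLASS

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49J35, 54C65, 26A21, 91A10.

Consider a function $f:X\times Y\to\overline{\mathbb R}$ on a product of nonempty convex sets. Suppose that it is *quasi-concave-convex*, that is, quasi-concave in $x$ and quasi-convex in $y$. By Sion's theorem [15], if one of the sets is compact and $f$ is *u.s.c./l.s.c.* (upper semicontinuous in $x$, lower semicontinuous in $y$), then $f$ has a *saddle value*: $\sup_X\inf_Y f=\inf_Y\sup_X f$.

Bassanezi and Greco [2] discovered that, in locally convex spaces and when the compact set is finite-dimensional, only the marginal functions need to be semicontinuous. We separate the two halves of their condition. Call $f$ *marginally l.s.c.* if $\sup_{x\in U}f(x,\cdot)$ is l.s.c. for every open subset $U$ of $X$. Call it *marginally u.s.c.* if $\inf_{y\in V}f(\cdot,y)$ is u.s.c. for every open subset $V$ of $Y$.

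This note determines what can take the place of finite dimension. For closed convex subsets of Fréchet spaces, one of them compact, it is enough that $f$ be of the *first Baire class*, that is, a pointwise limit of continuous functions. The second class is not enough. For concave-convex functions of the first class, one of the two marginal conditions can even be dropped. The proof yields a continuous selection theorem without closed values, and from it the existence of equilibria in a class of discontinuous games.

We begin with the obstruction. For a compact metric space $K$, let $M(K)$ be the set of Borel probability measures on $K$, with the weak topology. Like every metrizable compact convex subset of a separated locally convex space, it embeds affinely in the Fréchet space $\mathbb R^{\mathbb N}$.

**Example 1.** We place the larger number game (see [10]) on the set $Q=\{q_1,q_2,\dots\}$ of rationals in $[0,1]$. Let $X=Y=M([0,1])$, $C=\{(q_j,q_i):i\ge j\}$ and
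$$f(\mu,\nu)=\mu(Q)-(\mu\otimes\nu)(C).$$
Both terms are increasing limits of u.s.c. functions, so $f$ is a bounded biaffine function of the second Baire class. Put $Q_n=\{q_j:j>n\}$. The measures carried by $Q_n$ are dense. Moreover, $f(\mu,\nu)\ge1-\nu(Q_n)$ if $\mu(Q_n)=1$, and $f(\mu,\nu)\le\mu(Q_n)$ if $\nu(Q_n)=1$. Hence $\sup_{\mu\in U}f(\mu,\cdot)\equiv1$ and $\inf_{\nu\in V}f(\cdot,\nu)\equiv0$ for all nonempty open $U$ and $V$. Thus $f$ is marginally u.s.c. and l.s.c., and has no saddle value. $\square$

We say that $f$ is *separately of the first class* if all its sections $f(x,\cdot)$ and $f(\cdot,y)$ are of the first Baire class.

**Minimax Theorem.** *Let $X$, $Y$ be nonempty closed convex subsets of real Fréchet spaces, with $Y$ compact. Let $f:X\times Y\to\overline{\mathbb R}$ be quasi-concave-convex, marginally l.s.c. and separately of the first class. Then $f$ has a saddle value whenever any two of the following conditions hold:*

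(a) *$f$ is marginally u.s.c.;*

(b) *$f$ is of the first class on $X\times Y$;*

(c) *$f$ is real-valued and concave-convex, or else $f$ is u.s.c./l.s.c. on every product of two segments.*

The pair (a), (b) is the infinite-dimensional counterpart of the theorem of [2]. It does not contain that theorem, which needs no measurability. The pair (a), (c) makes no joint regularity assumption, and it covers every u.s.c./l.s.c. quasi-concave-convex function on such $X\times Y$. The pair (b), (c) makes no upper semicontinuity assumption and has the following consequence.

**Corollary 1.** *Let $K$, $L$ be nonempty compact metric spaces and let $g:K\times L\to\mathbb R$ be bounded and of the first class. Suppose that, for every nonempty open $O\subset K$, the function $\nu\mapsto\sup_{k\in O}\int g(k,\cdot)\,d\nu$ is l.s.c. on $M(L)$. Then the zero-sum game with payoff $g$ has a value in mixed strategies.*

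*Proof.* By dominated convergence, $f(\mu,\nu)=\iint g\,d\mu\,d\nu$ satisfies (b), and it clearly satisfies (c). Let $U\subset M(K)$ be open and $\mu\in U$. Take a sufficiently fine finite Borel partition $(E_j)$ of $K$ and sufficiently small open sets $O_j\supset E_j$. Then $\sum_j\mu(E_j)\delta_{k_j}\in U$ for every choice of $k_j\in O_j$. The l.s.c. function
$$\nu\mapsto\sum_j\mu(E_j)\sup_{k\in O_j}\int g(k,\cdot)\,d\nu$$
therefore lies between $f(\mu,\cdot)$ and $\sup_U f$. So $\sup_U f$ is a supremum of l.s.c. functions, and the Minimax Theorem applies. $\square$

Glicksberg's theorem [7] is the case of a l.s.c. payoff. The marginal hypothesis cannot be omitted, since the game of Sion and Wolfe [16] is of the first class and has no value. By Example 1, the first class cannot be replaced by the second. Two further examples delimit the Minimax Theorem.

**Example 2.** Condition (b) alone is insufficient. On $[0,1]^2$, let $f=0$ on $([0,\frac12)\times\{0\})\cup([\frac12,1]\times\{1\})$ and $f=1$ elsewhere. This function is quasi-concave-convex, l.s.c. in $y$ and of the first class, but has no saddle value. $\square$

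**Example 3.** The set $X$ has to be closed. In $\mathbb R^{\mathbb N}$, let $X$ consist of the finitely supported points of $[0,1]^{\mathbb N}$, let $Y=\{y\ge0:\sum y_n\le1\}$, and put $f(x,y)=-\sum(1-x_n)y_n$. This function is biaffine, jointly u.s.c. and continuous in $x$, so (a), (b) and (c) hold. If $U$ is a basic open box restricting the first $N$ coordinates, then $\sup_U f$ is a linear function of $y_1,\dots,y_N$. Hence $f$ is marginally l.s.c. However, $\sup_X f\equiv0$ and $\inf_Y f\equiv-1$. $\square$

We do not know whether (a) alone, or (c) alone, suffices in the Minimax Theorem.

We now fix terminology for the proof. Each Fréchet space carries a complete translation-invariant metric $d$ with convex balls. A multifunction $\Gamma:A\twoheadrightarrow B$ is *l.s.c.* if $\{a:\Gamma a\cap U\ne\emptyset\}$ is open for every open $U\subset B$. We write $\overline\Gamma a$ for the closure of $\Gamma a$.

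For convex $A$ and $B$, following [8], $\Gamma$ is *concave-convex* if its values and the sets $\{a:b\notin\Gamma a\}$ are convex. The second requirement says that $\Gamma a\subset\Gamma a'\cup\Gamma a''$ whenever $a\in[a',a'']$. It follows that the property survives when we close the values, intersect them with a fixed convex set, or add a fixed convex set to them. Lower semicontinuity survives closure and intersection with a fixed open set.

For a quasi-concave-convex $f$ and real numbers $r$, $s$, the multifunctions
$$\Omega_r x=\{y\in Y:f(x,y)<r\},\qquad \Lambda_s y=\{x\in X:f(x,y)>s\}$$
are concave-convex. The first is l.s.c. if $f$ is marginally u.s.c., and the second is l.s.c. if $f$ is marginally l.s.c.

We use two classical properties of a function $h$ of the first class on a complete metric space [11]. The sets $\{h\le r\}$ and $\{h\ge r\}$ are $G_\delta$. The restriction of $h$ to any nonempty closed set has a dense set of points of continuity.

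**Lemma 1.** *Let $A$, $B$ be nonempty convex subsets of Fréchet spaces, with $B$ closed and with $A$ or $B$ compact. If $\Gamma:A\twoheadrightarrow B$ is l.s.c. and concave-convex, with nonempty values, then $\bigcap_{a\in A}\overline\Gamma a\ne\emptyset$.*

*Proof.* For compact $B$ this is a result of Greco [8], stated as [2, Lemma 2]. Suppose that $A$ is compact, and let $\varepsilon>0$. The open sets $\{a:d(b,\Gamma a)<\varepsilon/2\}$, $b\in B$, cover $A$. Take a finite subcover, and let $K$ be the convex hull of the corresponding points $b$. The multifunction
$$a\mapsto\{b\in K:d(b,\Gamma a)<\varepsilon/2\}$$
is l.s.c. and concave-convex, with nonempty values. By the compact case, there is an open ball of radius $\varepsilon$, centered in $B$, which meets every $\Gamma a$.

Intersect the values with this ball and repeat the argument, using the radii $2^{-n}$ in turn. Consecutive balls intersect, so their centers converge to some $b\in B$. Then $d(b,\Gamma a)=0$ for every $a$. $\square$

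Define the *core* of $\Gamma$ by
$$\Gamma^\circ a=\{b\in B: b\in\overline\Gamma a'\text{ for all }a'\text{ in some neighbourhood of }a\}.$$
Thus $\Gamma^\circ a\subset\overline\Gamma a$, and every set $\{a:b\in\Gamma^\circ a\}$ is open.

**Lemma 2.** *Under the hypotheses of Lemma 1, $\Gamma^\circ$ is concave-convex. Let $S\subset A$ be nonempty, compact and convex, and let $U$ be an open convex subset of $B$ meeting $\Gamma a$ for every $a\in S$. Then some point of $\overline U$ belongs to $\Gamma^\circ a$ for every $a\in S$. In particular, $\Gamma^\circ a$ is dense in $\overline\Gamma a$.*

*Proof.* The values of $\Gamma^\circ$ are convex, and $\{a:b\notin\Gamma^\circ a\}$ is the closure of the convex set $\{a:b\notin\overline\Gamma a\}$. For small $\delta>0$, the set $U$ meets $\Gamma a$ for every $a$ in the convex set $A'=\{a\in A:d(a,S)\le\delta\}$. This set is compact if $A$ is. Apply Lemma 1 on $A'$ to $a\mapsto\Gamma a\cap U$. For the last assertion, take $S=\{a\}$ and let $U$ be a small ball. $\square$

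**Intersection Theorem.** *Let $X$, $Y$ be nonempty closed convex subsets of Fréchet spaces, with $Y$ compact. Let $\Omega:X\twoheadrightarrow Y$ and $\Lambda:Y\twoheadrightarrow X$ be l.s.c. and concave-convex, with nonempty values. Then there is a nonempty closed set $Z\subset X\times Y$ in which both*
$$\{(x,y)\in Z:y\in\Omega x\}\quad\text{and}\quad\{(x,y)\in Z:x\in\Lambda y\}$$
*are dense.*

*Proof.* Let $Z$ be the closure of
$$Z_0=\{(x,y):y\in\Omega^\circ x\text{ and }x\in\Lambda^\circ y\}.$$
By Lemma 1 there are $x_0\in\bigcap_Y\overline\Lambda y$ and $y_0\in\bigcap_X\overline\Omega x$. Then $(x_0,y_0)\in Z_0$.

Let $(x,y)\in Z_0$. The set $V=\{y':x\in\Lambda^\circ y'\}$ is an open neighbourhood of $y$, and $\{x\}\times(V\cap\Omega^\circ x)\subset Z_0$. Since $\Omega^\circ x$ is dense in $\overline\Omega x$, it follows that
$$\{x\}\times(V\cap\overline\Omega x)\subset Z.$$
Now $y\in\overline\Omega x$, so $(x,y)$ is a limit of points $(x,y')\in Z$ with $y'\in\Omega x$. This proves the first density statement. The second follows by exchanging the variables. $\square$

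A subset $D$ of a topological space $T$ is *resolvable* if it has a *rank*. By this we mean an ordinal-valued function $\rho$ on $T$ such that every set $\{\rho\le\alpha\}$ is open, and every set $\{\rho=\alpha\}$ is contained in $D$ or disjoint from $D$. The sets $\{\rho<\alpha\}$ are then open too. The trace of a resolvable set on a subspace is resolvable there. The next lemma is classical [11].

**Lemma 3.** *If $E_0$, $E_1$ are disjoint $G_\delta$ subsets of a complete metric space, there is a resolvable set containing $E_0$ and disjoint from $E_1$.*

*Proof.* By Baire's theorem, every nonempty closed set has a nonempty relatively open part that misses $E_0$ or misses $E_1$. Remove such parts by transfinite recursion until nothing remains. Let $\rho(\tau)$ be the stage at which $\tau$ is removed, and take the union of the parts that miss $E_1$. $\square$

Michael's theorem [12, Theorem 3.2''], in its usual form for Fréchet spaces, says that a l.s.c. multifunction with nonempty closed convex values, defined on a metric space, has a continuous selection through any point of its graph. We need a version without closed values.

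**Selection Theorem.** *Let $T$ be a metric space, $X$ a closed convex subset of a Fréchet space, and $\Gamma:T\twoheadrightarrow X$ a l.s.c. multifunction with nonempty convex values. Let $D$ be a resolvable subset of the graph of $\overline\Gamma$ that contains the graph of $\Gamma$, and put $D\tau=\{x:(\tau,x)\in D\}$. Then there is a continuous $\sigma:T\to X$ with $\sigma(\tau)\in\operatorname{conv}D\tau$ for every $\tau$.*

*In particular, if $T$ is complete and the graph of $\Gamma$ is both $F_\sigma$ and $G_\delta$, then $\Gamma$ has a continuous selection.*

*Proof.* Let $\rho$ be a rank for $D$ on the graph of $\overline\Gamma$. Call a point $(\tau,x)$ of this graph *good* if, for every $\varepsilon>0$, some continuous selection $\sigma$ of $\operatorname{conv}D$ on a neighbourhood of $\tau$ satisfies $d(\sigma(\tau),x)<\varepsilon$. We prove by induction on $\alpha=\rho(\tau,x)$ that every point is good.

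Suppose first that $(\tau,x)\notin D$. The point $x$ is a limit of points $x'\in\Gamma\tau$. For $x'$ close to $x$ we have $\rho(\tau,x')\le\alpha$, and equality is excluded because $(\tau,x')\in D$. So these points $(\tau,x')$ are good, and therefore $(\tau,x)$ is good.

Suppose next that $(\tau,x)\in D$. Take a continuous selection $g$ of $\overline\Gamma$ with $g(\tau)=x$, and consider the open sets
$$N=\{\tau':\rho(\tau',g(\tau'))\le\alpha\},\qquad N_0=\{\tau':\rho(\tau',g(\tau'))<\alpha\}.$$
Then $\tau\in N\setminus N_0$, and $g(\tau')\in D\tau'$ for all $\tau'\in N\setminus N_0$. Let $\delta(\tau')$ be the distance from $\tau'$ to $T\setminus N_0$. For $\tau'\in N_0$ the point $(\tau',g(\tau'))$ is good. Hence, near $\tau'$, there is a continuous selection of $\operatorname{conv}D$ whose distance from $g$ is pointwise less than $\delta$.

Since balls are convex, a partition of unity combines these into a continuous selection $\sigma$ of $\operatorname{conv}D$ on $N_0$ with $d(\sigma,g)<\delta$. Put $\sigma=g$ on $N\setminus N_0$. The bound by $\delta$ makes $\sigma$ continuous on $N$, and $\sigma(\tau)=x$. So $(\tau,x)$ is good.

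Thus $\operatorname{conv}D$ has a continuous selection near every point of $T$, and a partition of unity gives a global one. The last assertion follows from Lemma 3, applied to the graph of $\Gamma$ and its complement. $\square$

The closest earlier work concerns values that are relatively closed in a fixed $G_\delta$ set, namely Filippov's counterexample and the theorem of Michael and Namioka; see [14, Section 2]. Also, Dostál, Lukeš and Spurný [4] proved that resolvable convex sets are measure convex. The last assertion above could alternatively be derived from their result and Michael's compact-valued selection theorem.

**Example 4.** Neither a $G_\delta$ graph nor an $F_\sigma$ graph suffices by itself.

On $M([0,1])$, let $\Gamma\mu$ be the set of measures singular to $\mu$. The graph is $\{\|\mu-\nu\|=2\}$, which is $G_\delta$ because the total variation norm is l.s.c.

On the unit ball $B$ of $\ell^2$, with the weak topology, let $\Gamma x=(x+C)\cap B$. Here $C$ consists of the nonzero finitely supported vectors whose last nonzero coordinate is positive. As $C$ is $\sigma$-compact, the graph is $F_\sigma$.

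In both cases the values are convex and dense, so $\Gamma$ is l.s.c. But $\Gamma$ has no fixed point, so by the Schauder–Tychonoff theorem it has no continuous selection. $\square$

**Corollary 2.** *Let $T$, $X$, $\Gamma$ be as in the Selection Theorem, with $T$ complete. Let $h:X\times T\to\overline{\mathbb R}$ be of the first class and quasi-concave in $x$, and let $r<s$. If $h(x,\tau)\ge s$ whenever $x\in\Gamma\tau$, then there is a continuous $\sigma:T\to X$ with $h(\sigma(\tau),\tau)>r$ for every $\tau$.*

*Proof.* Lemma 3 gives a resolvable set between $\{h\ge s\}$ and $\{h>r\}$. Apply the Selection Theorem to its trace on the graph of $\overline\Gamma$. $\square$

Before returning to saddle values, we record what this gives for games that are not zero-sum.

**Equilibrium Theorem.** *Let $X_1,\dots,X_n$ be nonempty compact convex subsets of Fréchet spaces. For each $i$, let $u_i:\prod_jX_j\to\mathbb R$ be bounded, of the first class and quasi-concave in $x_i$. Suppose that $\sup_{x_i\in U}u_i(x_i,\cdot)$ is l.s.c. for every $i$ and every open $U\subset X_i$, and that $\sum_iu_i$ is u.s.c. Then the game has a Nash equilibrium.*

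*Proof.* The function $v_i(x_{-i})=\sup_{x_i}u_i(x_i,x_{-i})$ is bounded and l.s.c., so it is the increasing limit of continuous functions $\varphi_{ik}$. The multifunction
$$x_{-i}\mapsto\{x_i:u_i(x_i,x_{-i})-\varphi_{ik}(x_{-i})>-1/k\}$$
is l.s.c., with nonempty convex values. Corollary 2 gives a continuous $\sigma_{ik}$ with $u_i(\sigma_{ik}(x_{-i}),x_{-i})>\varphi_{ik}(x_{-i})-2/k$.

Let $x^k$ be a fixed point of $x\mapsto(\sigma_{ik}(x_{-i}))_i$. Pass to a subsequence converging to some $x$. Then $\liminf_ku_i(x^k)\ge\varphi_{im}(x_{-i})$ for every $m$, so $\liminf_ku_i(x^k)\ge v_i(x_{-i})$. Upper semicontinuity of the sum gives $\sum_iu_i(x)\ge\sum_iv_i(x_{-i})$. Hence $u_i(x)=v_i(x_{-i})$ for every $i$. $\square$

Reny's payoff security [13] asks for one deviation that works against all nearby strategies of the opponents. Barelli and Meneghel [1] let the deviation vary upper semicontinuously, and Carmona [3] weakens security under an upper semicontinuity condition on the individual payoffs. Here no regular dependence of the deviation is assumed: it is supplied by the Selection Theorem.

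Corollary 2, applied to $\Lambda_s$, also gives Fan's inequality
$$\inf_Y\sup_Xf\le\sup_xf(x,x)$$
when $X=Y$ is a compact convex subset of a Fréchet space and $f$ is of the first class, quasi-concave in $x$ and marginally l.s.c. It suffices to take a fixed point of $\sigma$. This inequality was studied under marginal hypotheses in [9].

Three more lemmas are needed. For convex $D$, the first is a consequence of [4].

**Lemma 4.** *Let $Y$ be a compact convex subset of a Fréchet space, $K\subset Y$ a nonempty compact set, and $D\subset Y$ a resolvable set containing $\operatorname{conv}K$. Then $\overline{\operatorname{conv}}\,K\subset\operatorname{conv}D$.*

*Proof.* The convex hull of finitely many compact convex sets is compact. So, if a compact subset of $Y$ is a finite union of nonempty compact sets $K_i$, every point of its closed convex hull is a convex combination of points $b_i\in\overline{\operatorname{conv}}\,K_i$.

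Let $\rho$ be a rank for $D$, and let $b\in\overline{\operatorname{conv}}\,K$. We argue by induction on $\alpha=\rho(b)$, and may assume that $b\notin D$. Choose $\varepsilon>0$ such that $\rho\le\alpha$ on the closed $\varepsilon$-ball about $b$. Write $K$ as a finite union of nonempty compact sets $K_i$ of diameter at most $\varepsilon$, and write $b=\sum\lambda_ib_i$ as above.

The compact set $K'=\sum\lambda_iK_i$ lies in that ball and in $\operatorname{conv}K\subset D$. Consequently $\rho<\alpha$ on $K'$. Moreover, $b\in\overline{\operatorname{conv}}\,K'$. Cover $K'$ by finitely many closed balls of $Y$ contained in the open set $\{\rho<\alpha\}$. By the first observation, $b$ is a convex combination of points of $\overline{\operatorname{conv}}\,K$ of rank less than $\alpha$. These belong to $\operatorname{conv}D$ by induction. $\square$

In the next two lemmas, $X$, $Y$ and $f$ satisfy the standing hypotheses of the Minimax Theorem and condition (c).

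**Lemma 5.** *For every segment $S=[y_0,y_1]\subset Y$ and every real $s$, the set $\bigcap_{y\in S}\Lambda_sy$ is dense in $C=\bigcap_{y\in S}\overline{\Lambda_s}y$.*

*Proof.* We may assume that $y_0\ne y_1$. Let $U$ be an open convex subset of $X$ meeting $C$. Then $m(y)=\sup_{x\in U}f(x,y)>s$ on $S$. We must find $x\in U$ with $f(x,\cdot)>s$ on $S$.

Suppose that $f$ is u.s.c./l.s.c. on products of segments. By compactness of $S$, there is a polytope $K\subset U$ with $\sup_Kf>s$ on $S$. A convex subset of $K$ whose trace on every segment is closed is itself closed. Hence $f$ is u.s.c./l.s.c. on $K\times S$, and Sion's theorem gives $\sup_K\inf_Sf=\min_S\sup_Kf>s$.

Suppose now that $f$ is real-valued and concave-convex. We first note that a real concave function $h$ of the first class on $X$ is locally bounded above. Indeed, $h\le M$ near some point of continuity $w$. Given $x$, choose $\lambda>0$ small. Then, for all $x'$ near $x$,
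$$\lambda h(x')+(1-\lambda)h(w)\le h(w+\lambda(x'-w))\le M.$$
We may therefore shrink $U$ about a point of $C$ so that $m(y_0)$ and $m(y_1)$ are finite. Then $m$ is finite on $S$. Being l.s.c., it is bounded below there by some $s'>s$.

Let $\tilde f(x,\cdot)$ be the continuous function on $S$ that agrees with $f(x,\cdot)$ on the open segment. Then $\tilde f$ is real-valued and concave-convex, and $\tilde f\le f$. The finite convex function $\sup_U\tilde f$ equals $m$ on the open segment, so it is at least $s'$ on all of $S$. Fan's theorem [6] gives the minimax equality for real concave-convex functions that are l.s.c. in a compact minimizing variable. Thus $\sup_U\min_S\tilde f\ge s'>s$. $\square$

**Lemma 6.** *Let $t<s<\inf_Y\sup_Xf$. Then $P=\bigcap_{y\in Y}\overline{\Lambda_s}y$ is nonempty, closed and convex, and for every $y_0\in Y$ the set $\{x\in P:f(x,y_0)>t\}$ is dense in $P$.*

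*Proof.* Write $\Lambda=\Lambda_s$. The set $P$ is closed and convex, and it is nonempty by Lemma 1. Let $U$ be an open convex subset of $X$ meeting $P$, and consider the convex set
$$G=\{x\in U:f(x,y_0)>t\}.$$
We claim that $G$ meets $\Lambda^\circ y_1$ for every $y_1\in Y$.

Put $S=[y_0,y_1]$ and $C=\bigcap_{y\in S}\overline\Lambda y$, so that $C\supset P$. The restriction of $f(\cdot,y_0)$ to $C$ has a point of continuity $c\in U\cap C$, and $f(c,y_0)\ge s$ by Lemma 5. Hence $c$ has an open convex neighbourhood $U'$ with $\overline{U'}\cap C\subset G$. Since $c\in C$, the set $U'$ meets $\Lambda y$ for every $y\in S$. Lemma 2 gives a point of $\overline{U'}$ lying in $\Lambda^\circ y$ for every $y\in S$. This point belongs to $C$, and hence to $G\cap\Lambda^\circ y_1$. The claim follows.

The open sets $\{y:x\in\Lambda^\circ y\}$, $x\in G$, thus cover $Y$. By compactness, some polytope $K\subset G$ meets every $\Lambda^\circ y$. The multifunction $y\mapsto\Lambda^\circ y\cap K$ is l.s.c. and concave-convex, with nonempty values. Lemma 1 now gives a point of $K\cap P\subset G\cap P$. $\square$

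*Proof of the Minimax Theorem.* Suppose that $f$ has no saddle value, and choose real numbers with
$$\sup_X\inf_Yf<r<q<t<s<\inf_Y\sup_Xf.$$
The multifunctions $\Omega=\Omega_r$ and $\Lambda=\Lambda_s$ are concave-convex and have nonempty values, and $\Lambda$ is l.s.c. Under (a), $\Omega$ is l.s.c. as well.

*Assume* (a) *and* (b). The Intersection Theorem gives a nonempty closed set $Z$ in which both $\{f<r\}$ and $\{f>s\}$ are dense. Then $f|_Z$ has no point of continuity, contrary to (b).

*Assume* (a) *and* (c). Let $P$ be as in Lemma 6, and let $(V_n)$ be a countable base of $Y$. For $x\in P$, the restriction of $f(x,\cdot)$ to $\overline\Omega x$ has a point of continuity, where its value is at most $r$. Therefore $P$ is the union of the sets
$$P_n=\{x\in P:V_n\cap\overline\Omega x\ne\emptyset\text{ and }f(x,\cdot)<q\text{ on }V_n\cap\overline\Omega x\}.$$
By Baire's theorem, some $P_n$ is dense in a nonempty open subset $N$ of $P$. Choose $x_1\in P_n\cap N$ and, by Lemma 2, a point $y_0\in V_n\cap\Omega^\circ x_1$. The set
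$$N'=\{x\in N:y_0\in\Omega^\circ x\}$$
is nonempty and open in $P$. For $x\in P_n\cap N'$ we have $y_0\in V_n\cap\overline\Omega x$, so $f(x,y_0)<q$. Thus $\{f(\cdot,y_0)<q\}$ is dense in $N'$. By Lemma 6, so is $\{f(\cdot,y_0)>t\}$. The restriction of $f(\cdot,y_0)$ to $P$ then has no point of continuity in $N'$, a contradiction.

*Assume* (b) *and* (c). Again let $P$ be as in Lemma 6. The set $\{(x,y)\in P\times Y:f(x,y)<r\}$ is a countable union of closed sets. Their projections cover $P$, and are closed because $Y$ is compact. By Baire's theorem, one of these closed sets, say $F$, has a projection containing the closure $X_1$ of a nonempty open convex subset of $P$. For $x\in X_1$ put
$$Fx=\{y:(x,y)\in F\},\qquad\Phi x=\overline{\operatorname{conv}}\,Fx.$$
The values of $\Phi$ are nonempty, compact and convex. Its graph is closed: if $y\notin\Phi x$, some open half-space contains $Fx$ and has a closure missing $y$, and this half-space contains $Fx'$ for all $x'$ near $x$.

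By Lemma 3, there is a resolvable set between the convex sets $\{f(x,\cdot)\le r\}$ and $\{f(x,\cdot)<q\}$. Since the former contains $Fx$, Lemma 4 yields
$$f(x,y)<q\qquad\text{for all }x\in X_1,\ y\in\Phi x.\tag{1}$$
On the other hand, Lemma 6 shows that the convex sets $\Gamma y=\{x\in X_1:f(x,y)>t\}$ are dense in $X_1$. Hence $\Gamma:Y\twoheadrightarrow X_1$ is l.s.c., with nonempty values. Corollary 2 gives a continuous $\sigma:Y\to X_1$ such that
$$f(\sigma(y),y)>q\qquad\text{for all }y\in Y.\tag{2}$$
The multifunction $y\mapsto\Phi\sigma(y)$ of $Y$ into itself has a closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem [5], it has a fixed point. At that point (1) and (2) contradict each other, and the theorem is proved. $\square$
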